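\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{conv}{Convention}[section]
\newtheorem{notn}{Notation}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Lmin}{\Lambda_{\min}}

\title{The approximation threshold for length-minimizing LED trees is 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A LED (Leaves of Equal Depth) tree is a rooted Euclidean tree whose root-to-leaf paths all have the same length. Such trees model the evolution of species in a feature space. Finding the shortest one with given leaves and a given hierarchy is a non-convex problem, so far understood only when it has a regular stationary point. We treat it without any regularity assumption. We construct a second-order cone program that is feasible exactly when a LED tree exists and that yields a LED tree at most twice as long as the shortest one, in every dimension. We prove that the factor 2 cannot be improved in polynomial time unless $\mathrm{P}=\mathrm{NP}$, and that exact minimization is NP-hard already in the plane. The same construction solves the connectedness problem for the feasible set. In $\R^n$, $n\geq 3$, this set is empty or $(n-3)$-connected. In the plane, it is empty or has $2^k$ components, where $k$ is determined by convex feasibility tests.
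\end{abstract}

\section{Introducing the problem}\label{secIntro}

LED trees were introduced by Sarkociov\'a Reme\v{s}\'{\i}kov\'a, Sarkoci and Trnovsk\'a \cite{SST}. We begin with the terminology that we will need.

\begin{itemize}
\item A rooted tree is {\it full binary} if every vertex is either a {\it leaf}, with no children, or an {\it inner vertex}, with two children.
\item A {\it cherry} is an inner vertex whose children are both leaves. A {\it caterpillar} is a tree in which every inner vertex has a leaf among its children.
\item A {\it Euclidean} tree has its vertices placed in $\R^n$ and its edges drawn as straight segments. Edges may cross and may have zero length. Its {\it length} $\Lambda$ is the sum of the lengths of its edges.
\end{itemize}

\begin{dfn}
A Euclidean rooted tree is a {\em LED tree} if all paths from the root to the leaves have the same length. The downward paths from any vertex $v$ to the leaves then also have a common length, the {\em height} of $v$.
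\end{dfn}

\begin{dfn}
A {\em hanging type} $\HH$ is a full binary rooted tree together with positions of its leaves in $\R^n$. The {\em feasible set} $\Omega(\HH)$ consists of all placements of the inner vertices that produce a LED tree.
\end{dfn}

Throughout the paper, $n\geq 2$ and the $n_l\geq 2$ leaves are pairwise distinct points. Our subject is the problem
\begin{equation}\label{eqMain}
\Lmin(\HH)=\min_{\Psi\in\Omega(\HH)}\Lambda(\Psi).
\end{equation}
By compactness of the sublevel sets, the minimum is attained whenever $\Omega(\HH)\neq\emptyset$.

\section{LED chronograms and the open questions}\label{secQuestions}

Suppose that species, or languages, move through a feature space at a common constant speed, and that we observe them all at the same moment. Their history is then a LED tree, and the height of an inner vertex is the age of the corresponding ancestor. In \cite{SST}, the hierarchy is estimated first and the ancestors are then dated by solving (\ref{eqMain}).

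The main result of \cite{SST} is that a stationary point of the length in the regular part of $\Omega(\HH)$ is unique and globally optimal. Regularity requires, in particular, that no edge has zero length. The same paper shows that such a point may fail to exist, and none was found in one of its linguistic experiments. It also gives examples in which $\Omega(\HH)$ is empty, is disconnected or has a hole, and it leaves conditions for connectedness to future work.

Three basic questions therefore remain. When does a LED tree of a given hanging type exist? When can any two of them be deformed into each other? Above all, can the shortest one be computed, or at least approximated?

The convex relaxation used in \cite{SST}, which allows curved edges, does not answer these questions. It is always feasible, and it gives no approximation guarantee. For example, take the cherry with leaves $(\pm1,0)$ and join it to a third leaf $(0,\delta)$, $0<\delta<1$. With curved edges, length 3 suffices. With straight edges, the cherry vertex $(0,t)$ must satisfy $1+t^2\leq(t-\delta)^2$, so the length tends to infinity as $\delta\to0$.

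\section{Overview of the results}\label{secOverview}

Our main result determines how well (\ref{eqMain}) can be approximated. In Sec.~\ref{secRelax}, we show that one second-order cone program, followed by an explicit geometric correction, gives a LED tree of length at most $2\Lmin(\HH)$ (Theorem~\ref{thmApprox}). The program is exact for caterpillars. With another objective, it gives the exact minimum age of the root for every hanging type. The factor 2 is achieved in polynomial time once a strictly feasible starting point is available. For affinely independent leaves, as in the application in \cite{SST}, we write such a point down.

In Sec.~\ref{secHard}, we prove that no factor $2-\varepsilon$ is achievable in polynomial time unless $\mathrm P=\mathrm{NP}$, even when the starting point is supplied (Theorem~\ref{thmHard}). There the dimension is a part of the input. In Sec.~\ref{secPlane}, we prove that exact minimization is NP-hard in each fixed dimension $n\geq2$ (Theorem~\ref{thmPlane}).

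The other two questions are answered along the way, in Sec.~\ref{secFeasible}. Existence is a convex feasibility problem (Proposition~\ref{propExist}). A non-empty feasible set is connected whenever $n\geq3$, and for $n=2$ we find the exact number of its components (Theorem~\ref{thmTop}).

Apart from \cite{SST}, the closest earlier work concerns {\it zero-skew trees} in circuit design. These have equal root-to-leaf lengths, but their wires may be longer than the distances they span, as in the relaxation mentioned above. With a fixed hierarchy, that problem is convex, and in the rectilinear plane it is solved by deferred-merge embedding \cite{Chao}. The hardness and approximation results of Charikar et al.\ \cite{Charikar} and of Zelikovsky and M\u{a}ndoiu \cite{ZM} concern the choice of the hierarchy, which for us is given.

Several of our tools are classical. Spheres are represented by points of Minkowski space and by quadratic polynomials in sphere geometry \cite{Cecil}. The conic description of inclusion of balls is used for smallest enclosing balls, see e.g.\ \cite{CA}. Expressing an inclusion of quadrics by an inequality between rescaled polynomials is the idea of the S-lemma \cite[App.~B]{Boyd}. We also use a theorem of Smale \cite{Smale} and the hardness of approximating width, due to Brieden \cite{Brieden}. Both are stated where they are needed.

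\section{LED trees as nests of balls}\label{secNests}

\begin{notn}
The set of inner vertices is $I$, the root is $r$ and the parent of $v\neq r$ is $v^U$. Leaves are identified with their positions. The closed ball with center $c$ and radius $h\geq0$ is $B(c,h)$, and a point is regarded as a ball of radius zero.
\end{notn}

We have $B(c,h)\subset B(c',h')$ if and only if $\|c-c'\|\leq h'-h$. If equality holds, we say that the first ball {\it touches} the second one. Thus touching means tangency from the inside, and it includes the case of equal balls.

Let us assign to each vertex $v$ of a LED tree the ball $B_v=B(c_v,h_v)$, where $c_v$ is its position and $h_v$ its height. Then $B_v$ touches $B_{v^U}$ for all $v\neq r$. Conversely, if a family of balls has this property and the leaves have radius zero, then the centers form a LED tree. We identify $\Omega(\HH)$ with the set of these families. Summing the edge lengths $h_{v^U}-h_v$, we get
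\begin{equation}\label{eqLength}
\Lambda=h_r+\sum_{v\in I}h_v .
\end{equation}
We will relax the touching condition on the edges between inner vertices and keep it on the edges that end in leaves.

\begin{dfn}
A {\em nest} is a family of balls $B_v=B(c_v,h_v)$, $v\in I$, such that $B_v\subset B_{v^U}$ for $v\in I\setminus\{r\}$ and every leaf $a$ lies on the boundary of $B_{a^U}$. Its {\em length} is defined by (\ref{eqLength}). The set of all nests is denoted by $\NN(\HH)$.
\end{dfn}

Every ball of a nest contains two distinct leaves, so its radius is positive.

To get from a nest back to a LED tree, we need to know where a vertex can lie when its three neighbors are fixed. For balls $B_i=B(c_i,h_i)$, $i=1,2,3$, let
\[
F'=\{B:\ B_1\text{ and }B_2\text{ touch }B,\ B\subset B_3\},\qquad
F=\{B\in F':\ B\text{ touches }B_3\}.
\]
By the triangle inequality, $F'$ is empty unless
\begin{equation}\label{eqCompat}
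\|c_1-c_3\|\leq h_3-h_1,\qquad \|c_2-c_3\|\leq h_3-h_2,\qquad |h_1-h_2|\leq\|c_1-c_2\| .
\end{equation}

\begin{lem}\label{lemThree}
Suppose that (\ref{eqCompat}) holds. Then $F'$ is contractible and $F\neq\emptyset$.
\begin{enumerate}
\item[(i)] If all three inequalities are strict, then $F$ is homeomorphic to $S^{n-2}$. For $n=2$, its two elements depend continuously on $B_1,B_2,B_3$.
\item[(ii)] Otherwise, $F$ is homeomorphic to a point, a segment or $S^{n-1}$. In particular, it is connected.
\end{enumerate}
An element of $F$ can be found using $O(n)$ arithmetic operations, comparisons and square roots.
\end{lem}

\begin{proof}
We represent a ball by the point $z=(c,h)\in\R^{n+1}$ and put $Q(z)=h^2-\|c\|^2$.

First, let one of $B_1,B_2$, say $B_1$, touch $B_3$. By the equality case of the triangle inequality, the balls between $B_1$ and $B_3$ form the segment $[z_1,z_3]$. Each of them is touched by $B_1$ and touches $B_3$, so $F=F'$. Those containing $B_2$ form a subsegment $[z^*,z_3]$, and $F$ is the zero set of $Q(z-z_2)$ on it. This function is affine on the segment because $Q(z_3-z_1)=0$. Hence $F$ is convex. If $z^*\notin F$, then $B_2$ lies in the interior of the ball $z^*$. This forces $z^*=z_1$ and contradicts the third inequality in (\ref{eqCompat}). Thus $F$ is a point or a segment.

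Now let the first two inequalities be strict. Inclusion and touching, viewed as relations on $\R^{n+1}$, are invariant under translations and Lorentz boosts. We may therefore assume that $z_1=(0,0)$ and $z_3=(0,2\tau)$ with $\tau>0$. Then $z_2=(y,s)$ satisfies $|s|\leq\|y\|<2\tau-s$. The set $F'$ consists of the points $(x,\|x\|)$ with
\[
\|x\|-\|x-y\|=s,\qquad \|x\|\leq\tau ,
\]
and $F$ is its part where $\|x\|=\tau$. If $y=0$, then $F'$ is an $n$-dimensional disk and $F$ is its boundary.

If $y\neq0$, the equation describes a sheet of a hyperboloid of revolution (or a hyperplane) when $|s|<\|y\|$, and a half-line when $|s|=\|y\|$. Its vertex has norm $(\|y\|+s)/2<\tau$, and $\|x\|$ increases strictly to infinity along each meridian starting at the vertex. So in the first case, which is case (i), $F'$ is an $(n-1)$-dimensional disk with boundary $F$. In the second case, $F'$ is a segment and $F$ is one of its endpoints.

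For $n=2$ in case (i), $F$ consists of the two intersections of the circles $\|x\|=\tau$ and $\|x-y\|=\tau-s$, one on each side of the line $\R y$. These points and the normalizing boost vary continuously. Finally, all the constructions above use a bounded number of vector operations.
\end{proof}

\begin{lem}\label{lemTighten}
For every nest $(B_v)$, there is a LED tree $(B'_v)$ such that $B'_r=B_r$ and $B'_v\subset B_{v^U}$ for $v\in I\setminus\{r\}$. Moreover, $B'_v=B_v$ whenever $B_v$ touches $B_{v^U}$.
\end{lem}

\begin{proof}
We process the non-root inner vertices, children before parents. When we reach $v$, both its children touch $B_v$, and its parent still has the original ball. Hence $B_v$ belongs to the set $F'$ determined by these three neighbors. If $B_v\in F$, we keep it. Otherwise, we replace it by an element of $F$, which exists by Lemma~\ref{lemThree}. The children still touch the ball of $v$, which now also touches the ball of its parent.
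\end{proof}

\section{The feasible set}\label{secFeasible}

\subsection{A convex description of nests}

Consider the polynomials $q(x)=\alpha\|x\|^2-2b\cdot x+\gamma$ on $\R^n$. Those that are non-negative everywhere form the rotated second-order cone
\[
\mathcal K=\{(\alpha,b,\gamma):\ \alpha\geq0,\ \gamma\geq0,\ \|b\|^2\leq\alpha\gamma\}.
\]
Its interior consists of the polynomials with $\alpha>0$ and a positive minimum. To a ball $B=B(c,h)$ with $h>0$, we assign
\[
q_B(x)=\frac{\|x-c\|^2-h^2}{h}.
\]
If $B'=B(c',h')$ and $h'>h$, completing the square gives
\begin{equation}\label{eqDiff}
\min_x\,\bigl(q_B(x)-q_{B'}(x)\bigr)=(h'-h)-\frac{\|c-c'\|^2}{h'-h}.
\end{equation}
Thus $B\subset B'$ implies $q_B-q_{B'}\in\mathcal K$; for $h=h'$ this is trivial.

Let $\CC(\HH)$ be the set of families $(q_v)_{v\in I}$ with positive leading coefficients such that
\begin{equation}\label{eqCone}
q_v-q_{v^U}\in\mathcal K\quad\text{for }v\in I\setminus\{r\},\qquad q_{a^U}(a)=0\quad\text{for every leaf }a.
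\end{equation}
The leaf conditions are linear in the coefficients, so $\CC(\HH)$ is convex.

\begin{prop}\label{propExist}
The assignment $q_v=q_{B_v}$ maps $\NN(\HH)$ into $\CC(\HH)$, and the assignment $B_v=\{q_v\leq0\}$ maps $\CC(\HH)$ onto $\NN(\HH)$. Consequently, $\Omega(\HH)\neq\emptyset$ if and only if $\CC(\HH)\neq\emptyset$, and in that case $\NN(\HH)$ is contractible.
\end{prop}

\begin{proof}
The first claim follows from (\ref{eqDiff}). If (\ref{eqCone}) holds, the sets $\{q_v\leq0\}$ increase towards the root and contain the leaves below $v$. So they are balls, and each leaf lies on the boundary of the ball of its parent. Both maps are continuous, and the second is a left inverse of the first. Hence $\NN(\HH)$ is homeomorphic to a retract of a convex set. By Lemma~\ref{lemTighten}, it is non-empty exactly when $\Omega(\HH)$ is.
\end{proof}

\subsection{Connectedness of $\Omega(\HH)$}

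A space is {\it $j$-connected} if it is non-empty, path connected and its homotopy groups $\pi_1,\dots,\pi_j$ vanish. We use the following case of Smale's theorem \cite{Smale}.

\begin{quote}
Let $f\colon X\to Y$ be a continuous, proper, surjective semialgebraic map between closed semialgebraic sets. If all its fibers are $j$-connected, $j\geq0$, then $f$ induces a bijection of components and isomorphisms of $\pi_1,\dots,\pi_j$.
\end{quote}
The local hypotheses of \cite{Smale} hold because semialgebraic sets are locally contractible.

\begin{dfn}
A cherry $v\neq r$ is {\em enclosed} if, in every nest, both its leaves lie in the interior of $B_{v^U}$.
\end{dfn}

By Proposition~\ref{propExist}, this means that for each of its two leaves $a$, no point of $\CC(\HH)$ satisfies the additional linear equation $q_{v^U}(a)=0$.

\begin{theorem}\label{thmTop}
Let $\Omega(\HH)\neq\emptyset$. If $n\geq3$, then $\Omega(\HH)$ is $(n-3)$-connected. If $n=2$, it has exactly $2^k$ components, where $k$ is the number of enclosed cherries.
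\end{theorem}

\begin{proof}
List the non-root inner vertices as $v_1,\dots,v_N$, with the cherries first and with children before parents. Let $X_i$ be the set of nests in which the balls of $v_1,\dots,v_i$ touch the balls of their parents. These are closed semialgebraic sets, and
\[
\NN(\HH)=X_0\supset X_1\supset\dots\supset X_N=\Omega(\HH).
\]
Fix $i\geq1$ and forget the ball of $v_i$. In $X_{i-1}$, the only conditions on this ball say that it belongs to the set $F'$ determined by its neighbors. In $X_i$, they say that it belongs to $F$. By Lemma~\ref{lemThree}, both sets project onto the same closed set $Y_i$, given by (\ref{eqCompat}) and by the conditions that do not involve $v_i$. Both projections are proper, since the forgotten ball lies in the ball of its parent.

The fibers of $X_{i-1}\to Y_i$ are contractible. For $n\geq3$, the fibers of $X_i\to Y_i$ are $(n-3)$-connected. By Smale's theorem, the inclusion $X_i\subset X_{i-1}$ then induces a bijection of components and isomorphisms of homotopy groups up to degree $n-3$. Since $X_0$ is contractible, the first claim follows.

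Let $n=2$, and let $v_1,\dots,v_j$ be the cherries in our list. We first count the components of $X_j$. Let $Y$ be the image of $\NN(\HH)$ after forgetting the balls of all these cherries; it is connected. The center of a cherry $v$ lies on the bisector of its leaves, which we parametrize by a real number. Over each point of $Y$, let $s_v^-\leq s_v^+$ be the extreme parameters of the elements of $F$. If both leaves are interior to $B_{v^U}$, these are the two distinct elements of $F$, and they vary continuously. If a leaf lies on the boundary, then $F$ is a single point, because only one circle tangent to $B_{v^U}$ at this leaf passes through the other leaf. The functions $s_v^\pm$ are continuous at such a point too, since $F$ has a closed, locally bounded graph.

Thus $X_j$ is the union of $2^j$ closed connected copies of $Y$, one for each choice of signs. Two copies are disjoint if their signs differ at an enclosed cherry. They intersect if their signs differ at just one cherry, which is not enclosed. Hence $X_j$ has $2^k$ components.

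It remains to show that $X_i$ and $X_{i-1}$ have equally many components for $i>j$. The components of $X_{i-1}$ correspond to those of $Y_i$. The same holds for $X_i$ if each fiber of $X_i\to Y_i$ lies in a single component, since the finitely many components then have disjoint closed images.

A disconnected fiber occurs only when all inequalities (\ref{eqCompat}) are strict. Choose an inner child $w$ of $v_i$. The centers of the balls touched by both children of $w$ form a branch of a hyperbola, a line, a half-line or the whole plane. We can therefore move $B_w$ continuously through these balls so that its radius tends to infinity, keeping all other coordinates in $Y_i$ fixed. We stop when one of the inequalities (\ref{eqCompat}) first becomes an equality. This gives a path in $Y_i$. Before its last point, it has two continuous lifts, starting at the two points of our fiber. By properness, both lifts accumulate in the fiber over the last point, which is connected by Lemma~\ref{lemThree}(ii). So the two points lie in the same component of $X_i$.
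\end{proof}

\begin{rem}
The bound $n-3$ is sharp. Take two cherries with leaves $\pm2e_1$ and $\pm e_1$, as in the disconnected planar example of \cite{SST}. Their centers lie in $e_1^\perp$ and are distinct by (\ref{eqCompat}). Their normalized difference defines a map $\Omega(\HH)\to S^{n-2}$. Copying one planar LED tree into each plane spanned by $e_1$ and a unit vector of $e_1^\perp$ gives a right inverse. Hence $\Omega(\HH)$ is not $(n-2)$-connected.
\end{rem}

\section{A convex relaxation within a factor of 2}\label{secRelax}

The radius of $\{q\leq0\}$ is not a convex function of $q$. However, multiplying $q$ by a positive number does not change the ball, and we can make use of this freedom. For $\alpha>0$, let
\[
m(q)=-\min_x q(x)=\frac{\|b\|^2}{\alpha}-\gamma,\qquad
\varphi(q)=\frac12\left(m(q)+\frac1\alpha\right)=\frac12\left(\frac{\|b\|^2+1}{\alpha}-\gamma\right).
\]
The function $\varphi$ is convex, and $\varphi(q)\leq f$ is the second-order cone condition $\|b\|^2+1\leq\alpha(2f+\gamma)$. If $\{q\leq0\}$ is non-empty, its radius is $\sqrt{m(q)/\alpha}$. By the inequality of arithmetic and geometric means, and by direct substitution,
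\begin{equation}\label{eqAMGM}
\text{radius of }\{q\leq0\}\ \leq\ \varphi(q),\qquad \varphi(q_{B(c,h)})=h .
\end{equation}
Our relaxation is the second-order cone program
\begin{equation}\label{eqSOCP}
\Lambda^*(\HH)=\min\Bigl\{\varphi(q_r)+\sum_{v\in I}\varphi(q_v):\ (q_v)\in\CC(\HH)\Bigr\},
\end{equation}
which has $O(nn_l)$ variables.

\begin{lem}\label{lemNest}
If $\Omega(\HH)\neq\emptyset$, there is exactly one shortest nest, and its length is $\Lambda^*(\HH)$.
\end{lem}

\begin{proof}
A shortest nest exists by compactness. By Proposition~\ref{propExist} and (\ref{eqAMGM}), its length is the optimal value of (\ref{eqSOCP}), and $(q_{B_v})$ is an optimal solution. Given two shortest nests, each term $\varphi(q_v)$ must be affine on the segment joining the two solutions. The function $\|y\|^2/\alpha$ is affine on a segment only if $y/\alpha$ is constant there. Taking $y=(b,1)$, we see that both solutions have the same centers $b_v/\alpha_v$ and the same radii $1/\alpha_v$.
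\end{proof}

To speak about running time, we have to specify the input. A hanging type with rational leaves is {\it certified} if it comes with a rational point of $\CC(\HH)$ for which every $q_v-q_{v^U}$ lies in the interior of $\mathcal K$. This is the usual strictly feasible starting point of conic optimization. An algorithm {\it approximates $\Lmin$ within a factor $f$} if it returns a number in $[\Lmin,f\Lmin]$.

\begin{theorem}\label{thmApprox}
Let $\Omega(\HH)\neq\emptyset$.
\begin{enumerate}
\item[(i)] We have $\Lambda^*(\HH)\leq\Lmin(\HH)\leq2\Lambda^*(\HH)$.
\item[(ii)] For certified hanging types, $\Lmin$ can be approximated within a factor 2 in polynomial time. A LED tree of length at most $2\Lmin$ is then obtained by $O(nn_l)$ further arithmetic operations, comparisons and square roots.
\item[(iii)] The minimum height of the root over $\Omega(\HH)$ equals the minimum of $\varphi(q_r)$ over $\CC(\HH)$.
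\item[(iv)] For a caterpillar, $\Lmin(\HH)=\Lambda^*(\HH)$ and the length-minimizing LED tree is unique.
\end{enumerate}
\end{theorem}

\begin{proof}
Every LED tree is a nest, so $\Lambda^*\leq\Lmin$. Let $\delta>0$ be a lower bound on the distances between leaves. A feasible point of (\ref{eqSOCP}) with value $L$ gives a nest of length at most $L$, with radii $h_v$. We apply Lemma~\ref{lemTighten} to it. Every inner vertex has at most two inner children. A cherry has none, and its radius is at least $\delta/2$. The resulting LED tree thus has length at most
\begin{equation}\label{eqTwo}
2h_r+\sum_{v\in I\setminus\{r\}}h_{v^U}\ \leq\ 2h_r+2\sum_{v\in I}h_v-\delta\ \leq\ 2L-\delta .
\end{equation}
This proves (i).

For (ii), take a rational $\delta$ of polynomial size. By (\ref{eqTwo}), it suffices to find a feasible point with $L\leq\Lambda^*+\delta/2$ and to return $2L-\delta$. The ellipsoid method \cite{GLS} minimizes a linear function over a convex body with a polynomial separation oracle and with given inner and outer balls. It returns a feasible rational point with additive error $\eta$ in time polynomial in the input size and in $\log(1/\eta)$. We apply it to the conic form of (\ref{eqSOCP}), within the subspace given by the leaf equations, and with the objective bounded by $L_0$, the value of the certificate plus one. The certificate provides an inner ball of polynomial encoding size. For the outer ball, $\varphi(q_v)\leq L_0$ and $m(q_v)/\alpha_v\geq\delta^2/4$ imply
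\[
0\leq m(q_v)\leq2L_0,\qquad \frac1{2L_0}\leq\alpha_v\leq\frac{8L_0}{\delta^2},
\]
and the center $b_v/\alpha_v$ lies within distance $L_0$ of a leaf. This bounds all coefficients. The count of the remaining operations follows from Lemmas~\ref{lemThree} and~\ref{lemTighten}.

Claim (iii) follows from (\ref{eqAMGM}), since Lemma~\ref{lemTighten} preserves the ball of the root.

For (iv), suppose that in the shortest nest some $B_v$ does not touch $B_{v^U}$. The sibling of $v$ is a leaf $a$. Shrinking $B_{v^U}$ slightly by a homothety centered at $a$ gives a shorter nest, which is impossible. So the shortest nest is a LED tree, and Lemma~\ref{lemNest} completes the proof.
\end{proof}

\begin{rem}\label{remSimplex}
For affinely independent leaves, a certificate can be computed. Let $d(v)$ be the number of edges between $v$ and the root, and put $q_v=q_r+d(v)(\|x\|^2+1)$. Choose $q_r$ as $\|x\|^2$ plus an affine function. Since this function can take arbitrary values at the leaves, the equations $q_{a^U}(a)=0$ can all be satisfied.
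\end{rem}

\section{Optimality of the factor 2}\label{secHard}

The loss in (\ref{eqTwo}) arises when a small ball has to grow almost to the size of its parent before it can touch it. We will show that it is hard to decide whether this can be avoided.

The {\it width} of a finite set $S\subset\R^d$ is $\min_{\|\theta\|=1}\max_{s,s'\in S}\theta\cdot(s-s')$. We use the following theorem of Brieden \cite{Brieden}; see also \cite{VVYZ}.

\begin{quote}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates the width of a finite set $S\subset\mathbb Q^d$, with $d$ a part of the input, within any constant factor.
\end{quote}

We may assume that $S$ affinely spans $\R^d$. Let $\pm g_1,\dots,\pm g_m$ be its distinct non-zero differences, and put
\[
K=\{\xi\in\R^d:\ |g_j\cdot\xi|\leq1,\ j=1,\dots,m\},\qquad R=\max_{\xi\in K}\|\xi\| .
\]
The width of $S$ is $1/R$. Fix a constant $\rho$ such that $1/\rho\geq20$ is an integer, and set
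\[
M=\frac{2m+3}{\rho},\quad \lambda=\frac{\rho^4}{1+\max_j\|g_j\|^2},\quad G=\frac{d}{\rho^2},\quad \tau=\frac{\rho^4}{d},\quad \mu=\frac{\tau}{1+G^2}.
\]
We work in $\R^d\times\R$. We write $e=(0,1)$ and denote by $e_1,\dots,e_d$ the standard basis of $\R^d$. The hanging type $\HH_S$ has three kinds of parts.

\begin{itemize}
\item The {\it base} consists of the $m$ cherries with leaves $\lambda(\pm g_j,1)$ and of one cherry with leaves $e$ and $2e$. They are joined by an arbitrary binary tree with root $s_0$.
\item For $i=1,\dots,M$, let $\kappa_i=\rho^3(1+i/M)$ and $C_i=\kappa_ie$. The $i$-th {\it probe} has a root $w_i$. One child of $w_i$ is the leaf $C_i$. The other is the root of an arbitrary binary tree joining the $d$ cherries with leaves $C_i+\mu(\pm Ge_k,1)$, $k=1,\dots,d$.
\item The {\it spine} has vertices $s_1,\dots,s_M$, where $s_i$ is the parent of $s_{i-1}$ and $w_i$. The root is the parent of $s_M$ and of a leaf at the origin.
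\end{itemize}
All leaves are distinct, and the construction takes polynomial time.

We will repeatedly use the following observation. If a ball with center $c$ contains a point $a$ and does not have $C$ in its interior, then $\|a-c\|\leq\|C-c\|$, that is,
\begin{equation}\label{eqDual}
2(a-C)\cdot(c-C)\geq\|a-C\|^2 .
\end{equation}
In any LED tree of type $\HH_S$, the ball of $w_i$ has the form $B(C_i+t\nu,t)$, with $t>0$ and a unit vector $\nu$. By (\ref{eqDual}), we have $\nu\cdot(\pm Ge_k,1)\geq0$ for all $k$. Therefore
\begin{equation}\label{eqAngle}
\angle(\nu,e)\leq\sqrt d/G\leq\rho^2 .
\end{equation}
This ball touches the ball $B(c,h)$ of $s_i$. Squaring $\|c-C_i-t\nu\|=h-t$, we get
\begin{equation}\label{eqProbe}
2t\,\bigl(h-\nu\cdot(c-C_i)\bigr)=h^2-\|c-C_i\|^2 .
\end{equation}

\begin{lem}\label{lemNo}
If $R\leq\rho^2$, then every LED tree of type $\HH_S$ has length at least $(2-7\rho)M$.
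\end{lem}

\begin{proof}
Fix $i\geq1$ and write $c=(\xi,\zeta)$ and $\kappa=\kappa_i$. The ball $B(c,h)$ contains the leaves of the base. It does not have the origin in its interior, since it lies in the ball of the root. Hence $h\leq\|c\|$, and (\ref{eqDual}) applies with $C=0$. The leaf $2e$ gives $\zeta\geq1$, and the leaves $\lambda(\pm g_j,1)$ give $\xi/\zeta\in K$. Thus $\angle(c,e)\leq\rho^2$ and $\|c\|\leq2\zeta$. Together with (\ref{eqAngle}) and $\kappa\geq\rho^3$, this yields
\[
h-\nu\cdot(c-C_i)\leq\|c\|\bigl(1-\cos(2\rho^2)\bigr)+\kappa\leq4\rho^4\zeta+\kappa\leq\kappa\zeta(1+4\rho).
\]
By convexity, the ball contains $\lambda e$. Hence $h\geq1-\lambda$ and, as $\lambda\leq\rho\kappa$,
\[
h^2-\|c-C_i\|^2\geq(\zeta-\lambda)^2-(\zeta-\kappa)^2=(\kappa-\lambda)(2\zeta-\kappa-\lambda)\geq2\kappa\zeta(1-\rho)(1-\kappa).
\]
Now (\ref{eqProbe}) gives $t\geq(1-\rho)(1-\kappa)/(1+4\rho)\geq1-6\rho$. So the heights of $s_i$ and $w_i$ add up to at least $2-7\rho$, and (\ref{eqLength}) finishes the proof.
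\end{proof}

For the opposite estimate, let $\xi\in\frac12K$ and $\|\xi\|\leq\rho$. Let $D(\xi)$ be the ball with center $c=(\xi,1)$ and with the origin on its boundary, that is, $D(\xi)=\{x:\|x\|^2\leq2x\cdot c\}$. Further, let $E_i=B(C_i+\tau e,\tau)$. These balls have three properties.
\begin{itemize}
\item The ball $D(\xi)$ contains the leaves of the base. This is clear for $e$ and $2e$. For $a=\lambda(\pm g_j,1)$, we have $\|a\|^2\leq\lambda\rho^4<\lambda\leq2a\cdot c$.
\item The ball $E_i$ has $C_i$ on its boundary. The other leaves of the $i$-th probe lie in its interior, since $\mu^2(1+G^2)<2\mu\tau$.
\item The ball $E_i$ lies in the interior of $D(\xi)$, since $\|x\|^2\leq10\rho^6<2(\rho^3-\rho^5)\leq2x\cdot c$ for $x\in E_i$.
\end{itemize}

\begin{lem}\label{lemYes}
If $R\geq2\rho$, then $\Lmin(\HH_S)\leq(1+11\rho)M$.
\end{lem}

\begin{proof}
Choose $\xi\in\frac12K$ with $\|\xi\|=\rho$. Among the inner vertices that are not cherries, give $E_i$ to those in the $i$-th probe and $D(\xi)$ to all others. Give each cherry a ball that has its two leaves on the boundary and lies in the ball of its parent; it exists by Lemma~\ref{lemThree}. We obtain a nest and apply Lemma~\ref{lemTighten}.

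The spine vertices keep the ball $D(\xi)$. So in (\ref{eqProbe}) we have $h=\|c\|$, and the right-hand side is $2\kappa_i-\kappa_i^2\leq4\rho^3$. By (\ref{eqAngle}), $\angle(\nu,c)\geq\arctan\rho-\rho^2\geq0.9\rho$. Hence
\[
h-\nu\cdot(c-C_i)\geq\|c\|\bigl(1-\cos(0.9\rho)\bigr)\geq\rho^2/4 ,
\]
and the height of $w_i$ is $t\leq8\rho$. The other $2d-1$ inner vertices of the probe have heights at most $\tau$. The remaining $M+2m+3=(1+\rho)M$ terms of (\ref{eqLength}) are at most $\|c\|\leq1+\rho$ each. The total is at most $M\bigl((1+\rho)^2+8\rho+2\rho^4\bigr)\leq(1+11\rho)M$.
\end{proof}

\begin{lem}\label{lemCert}
For every $S$, a certificate for $\HH_S$ can be computed in polynomial time.
\end{lem}

\begin{proof}
Let $D=B(2e,2)$. Its interior contains $D(0)\setminus\{0\}$, and hence all leaves of the base and all balls $E_i$. For an inner vertex $v$ that is not a cherry, put
\[
q_v=\begin{cases}
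q_{E_i}+\eta\,(d(v)-d(w_i))(\|x\|^2+1)&\text{if $v$ is in the $i$-th probe,}\\
q_D+\eta\,d(v)(\|x\|^2+1)&\text{otherwise,}
\end{cases}
\]
with $d(v)$ as in Remark~\ref{remSimplex}. The equations for the origin and for the leaves $C_i$ hold. For $\eta=0$, each $q_{w_i}-q_{s_i}$ is interior to $\mathcal K$ by (\ref{eqDiff}), and the polynomial of the parent of each cherry is negative at both leaves of this cherry. These are strict inequalities of degree at most two in $\eta$, with rational coefficients of polynomial size. So they persist for a computable $\eta>0$ of polynomial size. Finally, a cherry with leaves $a,a'$, whose parent has the polynomial $q$, receives
\[
q(x)-\frac{q(a)\|x-a'\|^2+q(a')\|x-a\|^2}{\|a-a'\|^2}.
\]
This polynomial vanishes at $a$ and $a'$, and it exceeds $q$ by an interior element of $\mathcal K$.
\end{proof}

\begin{theorem}\label{thmHard}
Let $0<\varepsilon\leq1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\Lmin$ within a factor $2-\varepsilon$, even on certified hanging types. Here the dimension is a part of the input.
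\end{theorem}

\begin{proof}
Choose $\rho$ so that $(2-\varepsilon)(1+11\rho)<2-7\rho$. By Lemmas~\ref{lemNo}--\ref{lemCert}, such an algorithm gives a polynomial test that accepts $S$ if $R\geq2\rho$ and rejects it if $R\leq\rho^2$. The number $|\log R|$ is polynomially bounded in the size of $S$. Running the test on polynomially many sets $2^{-j}S$, we find an integer $j$ for which $2^{-j}S$ is rejected and $2^{-j-1}S$ is accepted. Then $\rho^2/2<2^jR<2\rho$. This determines the width of $S$ within the constant factor $4/\rho$, so $\mathrm P=\mathrm{NP}$ by Brieden's theorem.
\end{proof}

\section{Length minimization in a fixed dimension}\label{secPlane}

The previous construction needs many dimensions. For a fixed $n\geq2$, we use the NP-complete problem {\sc Partition} \cite{GJ}: given positive integers $p_1,\dots,p_m$ with sum $P\geq2$, decide whether some of them add up to $P/2$. Let $P_k=p_1+\dots+p_k$ and $P_0=0$. We will build a chain of balls close to the unit ball. Its center will have to travel a prescribed distance, and the $k$-th step will have two preferred sizes.

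\begin{conv}
In this section, $\delta=(CP)^{-C}$ and $\varepsilon=\delta^2$, where $C$ is a sufficiently large integer depending only on $n$. The symbols $\approx$, $\lesssim$ and $\gtrsim$ denote relations valid up to an additive error $P^{O(1)}\delta^{1/2}$. All implied constants depend only on $n$, and not on $C$.
\end{conv}

We write a ball as $B(\varepsilon\bar c,1+\varepsilon t)$, where $\bar c=(x,y,w)\in\R\times\R\times\R^{n-2}$, and put $u^\pm=t\pm x$. These numbers are its {\it coordinates}. A ball lies in another one exactly when the increments of the coordinates satisfy
\begin{equation}\label{eqNull}
\Delta u^+\geq0,\qquad\Delta u^-\geq0,\qquad(\Delta y)^2+\|\Delta w\|^2\leq\Delta u^+\,\Delta u^- ,
\end{equation}
and touching corresponds to equality in the last condition. For a unit vector $\theta$, let $[\theta,s]=(1+\varepsilon s)\theta$. If $s$ and $\bar c$ are $O(P)$, then
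\begin{equation}\label{eqReach}
\bigl\|[\theta,s]-\varepsilon\bar c\bigr\|-(1+\varepsilon t)=\varepsilon\bigl(s-t-\theta\cdot\bar c+O(\varepsilon P^2)\bigr).
\end{equation}

Let $\theta_1,\dots,\theta_{2n-2}$ be the vectors $\pm e_i$, $i\neq2$. Put $\ell(e_1)=1$, $\ell(-e_1)=10$ and $\ell(\pm e_i)=11/2$ for $i\geq3$. For $k=0,\dots,m$, we define the leaves
\[
A_k^+=[e_1,P_k],\qquad A_k^-=[-e_1,10P_k],\qquad T_{k,j}=[\theta_j,\ \ell(\theta_j)P_k+j\delta],\quad j=1,\dots,2n-2 .
\]
For $k\geq1$, let $Y_k$ be the cherry with leaves $\varepsilon(\xi_ke_1\pm e_2)$, where $\xi_k=-(9P_{k-1}+5p_k)/2$.

To {\it attach} a leaf or a cherry to a tree means to make it and the current root the children of a new root. We start with the cherry with leaves $A_0^\pm$ and attach, in this order,
\begin{itemize}
\item the leaf $-e_2$, creating a vertex $v_0$, and then $T_{0,1},\dots,T_{0,2n-2}$;
\item for $k=1,\dots,m$, the leaf $A_k^+$, the cherry $Y_k$ and the leaf $A_k^-$, creating vertices $v_k'$, $v_k''$ and $v_k$, and then $T_{k,1},\dots,T_{k,2n-2}$;
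\item the leaf $Z=[-e_2,3P+2n\delta]$.
\end{itemize}
All leaves are distinct and have rational coordinates of polynomial size. The inner vertices other than $Y_1,\dots,Y_m$ form a path, the {\it spine}. Let $N$ be their number and let $H_k$ be the height of $Y_k$. By (\ref{eqLength}),
\begin{equation}\label{eqE}
\Lambda=N+1+\frac m2+\frac\varepsilon2E,\qquad\text{where}\quad E=2t(r)+\sum_{v\text{ on the spine}}2t(v)+\sum_{k=1}^m\frac{2H_k-1}{\varepsilon}.
\end{equation}
We also set
\[
E_0=22P+\sum_{k=1}^m\bigl(2P_k+30P_{k-1}+\xi_k+11(2n-1)P_k\bigr).
\]

\begin{lem}\label{lemLower}
In a LED tree of this type, let $y_k=y(v_k)$, $\Delta_k=y_k-y_{k-1}$ and $\sigma_k=\Delta_k^2/p_k$. Then $\sum_k\Delta_k\gtrsim5P/2$ and
\begin{equation}\label{eqLower}
E\gtrsim E_0+\sum_{k=1}^m\bigl(2\sigma_k+\min\{\sigma_k,6p_k\}\bigr).
\end{equation}
\end{lem}

\begin{proof}
We first show that the spine balls from $v_0$ to $v_m$ have coordinates $O(P)$. Write such a ball as $\{z:\|z\|^2-2c\cdot z+\gamma\leq0\}$. It contains $\pm e_1$ and $-e_2$. In particular, $\gamma\leq-1$ and the origin is an interior point. The leaves $T_{m,j}$ and $Z$ are not interior. With $\eta=11\varepsilon P$, neither are the more distant points $(1+\eta)\theta_j$ and $-(1+\eta)e_2$. Hence $2(1+\eta)|c_i|\leq(1+\eta)^2+\gamma$ for $i\neq2$, which gives $\gamma=-1+O(\eta)$ and $c_i=O(\eta)$. The conditions at $-e_2$ and $-(1+\eta)e_2$ then give $c_2=O(\eta)$, and the radius is $1+O(\eta)$.

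We may thus use (\ref{eqReach}). The ball of $v_k$ contains $A_k^\pm$ and has no $T_{k,j}$ in its interior. Therefore
\begin{equation}\label{eqPinned}
u^+(v_k)=P_k+O(\delta),\qquad u^-(v_k)=10P_k+O(\delta),\qquad w(v_k)=O(\delta).
\end{equation}
The last estimate follows from the first two and from $t\pm w_i\leq11P_k/2+O(\delta)$. The leaf $-e_2$ gives $t(v_0)-y_0\gtrsim0$, so $y_0\lesssim0$. The leaf $Z$ gives $t(v_m)-y_m\lesssim3P$, so $y_m\gtrsim5P/2$. This proves the first claim.

The balls of $v_k'$ and $v_k''$ contain $A_k^+$ and lie in the ball of $v_k$. So both have $u^+=P_k+O(\delta)$, and (\ref{eqNull}) shows that both have $y\approx y_k$ and $w\approx0$. They contain the ball of $v_{k-1}$, and (\ref{eqNull}) now gives
\begin{equation}\label{eqStep}
u^-(v_k'')\geq u^-(v_k')\gtrsim10P_{k-1}+\sigma_k .
\end{equation}

Next, we estimate $H_k$. The center of $Y_k$ is $\varepsilon\xi_ke_1+X$ with $X\perp e_2$, and $H_k=\sqrt{\|X\|^2+\varepsilon^2}$. In terms of the coordinates of $v_k''$, the touching condition reads
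\begin{equation}\label{eqCherryTouch}
H_k+\|X-\varepsilon(\bar c-\xi_ke_1)\|=1+\varepsilon t .
\end{equation}
It implies $\|X\|=\frac12+O(\varepsilon P)$. Expanding both terms, with $\nu=X/\|X\|$, we get
\begin{equation}\label{eqCherry}
\frac{2H_k-1}{\varepsilon}\approx t+\nu\cdot(\bar c-\xi_ke_1)\gtrsim t-|x-\xi_k|=\min\{u^-+\xi_k,\ u^+-\xi_k\}.
\end{equation}
Here we used $\nu\perp e_2$ and $w\approx0$. The choice of $\xi_k$ gives $P_k-\xi_k=10P_{k-1}+\xi_k+6p_k$. So by (\ref{eqStep}), the right-hand side is $\gtrsim10P_{k-1}+\xi_k+\min\{\sigma_k,6p_k\}$.

It remains to add the other terms of $E$, using $2t=u^++u^-$ and the fact that heights increase along the spine. The initial cherry has $t\geq0$, and so do $v_0$ and the parents of the leaves $T_{0,j}$. For $k\geq1$, each of $v_k'$ and $v_k''$ contributes $\gtrsim P_k+10P_{k-1}+\sigma_k$. The vertex $v_k$ and the $2n-2$ parents of the leaves $T_{k,j}$ contribute $\gtrsim11P_k$ each. The root, counted twice, contributes $\gtrsim22P$. The sum is (\ref{eqLower}).
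\end{proof}

\begin{lem}\label{lemUpper}
Let $\Delta_k\in[2p_k,3p_k]$, $\sum_k\Delta_k=5P/2$ and $\sigma_k=\Delta_k^2/p_k$. Then there is a LED tree for which (\ref{eqLower}) holds with $\approx$ in place of $\gtrsim$.
\end{lem}

\begin{proof}
Give the unit ball to the initial cherry and to $v_0$. For $k\geq1$, give $v_k$ the ball with $A_k^\pm$ on its boundary, $y=\Delta_1+\dots+\Delta_k$ and $w=0$. It has $x=-9P_k/2$ and, by (\ref{eqReach}), $t=11P_k/2+O(\varepsilon P^2)$.

For the parent of $T_{k,j}$, start with the ball concentric with that of $v_k$ and having $T_{k,j}$ on its boundary. It has $t=11P_k/2+j\delta+O(\varepsilon P^2)$. For the root, start likewise with the ball concentric with that of $v_m$ and having $Z$ on its boundary. It has $t=11P/2+2n\delta+O(\varepsilon P^2)$. Since $\varepsilon P^2$ is much smaller than $\delta$, these concentric balls increase along the spine. Going upwards from $v_k$, shrink each of them by a homothety centered at its leaf until the preceding ball touches it. Their coordinates remain within $O(\delta)$ of those of $v_k$.

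For $k\geq1$, the ball of the parent of $T_{k-1,2n-2}$ lies in the ball of $v_k$, by (\ref{eqNull}) and $\Delta_k^2\leq9p_k^2<10p_k^2$. Shrink a copy of the ball of $v_k$ towards $A_k^+$ until the former ball touches it. Give the result to both $v_k'$ and $v_k''$. All touching conditions on the spine now hold. Equality in (\ref{eqNull}) shows that (\ref{eqStep}) holds with $\approx$.

Finally, choose $\nu=\pm e_1$ so that $\nu\cdot(\bar c-\xi_ke_1)=-|x-\xi_k|$ for the ball of $v_k''$. By the intermediate value theorem, (\ref{eqCherryTouch}) has a solution $X$ on the ray in the direction $\nu$. This places $Y_k$, and (\ref{eqCherry}) holds with $\approx$. Every estimate used to obtain (\ref{eqLower}) is thus attained up to the allowed error.
\end{proof}

\begin{theorem}\label{thmPlane}
For every fixed $n\geq2$, it is NP-hard to decide whether $\Lmin(\HH)\leq L$, given a rational $L$ and a hanging type $\HH$ with distinct rational leaves in $\R^n$ and with $\Omega(\HH)\neq\emptyset$.
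\end{theorem}

\begin{proof}
The feasible set of our instance is non-empty by Lemma~\ref{lemUpper} with $\Delta_k=5p_k/2$. Completing squares gives
\begin{equation}\label{eqWells}
2\sigma_k+\min\{\sigma_k,6p_k\}=12\Delta_k-12p_k+\frac{\min\{3(\Delta_k-2p_k)^2,\ 2(\Delta_k-3p_k)^2\}}{p_k}.
\end{equation}
If a subset has sum $P/2$, take $\Delta_k=3p_k$ on this subset and $\Delta_k=2p_k$ elsewhere. By Lemma~\ref{lemUpper} and (\ref{eqWells}), there is a LED tree with $E\approx E_0+18P$.

Suppose that there is no such subset, and take any LED tree. Let $d_k$ be the distance of $\Delta_k$ from $\{2p_k,3p_k\}$ and let $D=\sum_k\Delta_k-5P/2$. Every subset sum differs from $P/2$ by at least $1/2$, so $|D|+\sum_kd_k\geq1/2$. By Lemma~\ref{lemLower}, we have $D\approx|D|$. Using (\ref{eqLower}), (\ref{eqWells}) and the Cauchy--Schwarz inequality, we get
\[
E-E_0-18P\ \gtrsim\ 12|D|+2\sum_k\frac{d_k^2}{p_k}\ \geq\ 12|D|+\frac2P\Bigl(\sum_kd_k\Bigr)^2\ \geq\ \frac1{8P}.
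\]
For large $C$, the errors in both cases are smaller than $1/(16P)$. The two cases are therefore separated by the value $L$ obtained from (\ref{eqE}) with $E=E_0+18P+1/(16P)$.
\end{proof}

\section{Comparison with the Euclidean Steiner tree}

For Steiner trees, and also for zero-skew trees, prescribing the hanging type leaves a convex problem. The result of \cite{SST} shows that LED trees behave similarly when a regular stationary point exists. Theorems~\ref{thmHard} and~\ref{thmPlane} show that the analogy fails in general. They do not conflict with \cite{SST}, since the short trees in both reductions have edges of zero length and are not regular.

A large part of the problem is nevertheless convex. This includes existence, the minimum age of the root and the whole minimization for caterpillars. Since the shortest nest is a LED tree unless one of its balls lies strictly inside the ball of its parent, the difficulty comes entirely from enlarging such balls. This at most doubles the length, and Theorem~\ref{thmHard} shows that no polynomial algorithm has a better constant guarantee unless $\mathrm P=\mathrm{NP}$.

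Two cases are not covered by this lower bound. In a fixed dimension, our reduction uses numbers written in binary, so it does not exclude an approximation scheme. For affinely independent leaves, Remark~\ref{remSimplex} gives the factor 2 without any additional input, but the leaves used in Theorem~\ref{thmHard} are affinely dependent. The best factors in these two cases remain open.

\end{document}
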